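# Remote State Estimation over a Finite-Rate Wearing Channel: An Unknown Wear Law Costs Half of the Moments in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor reports an unstable linear Gaussian process over an erasure channel whose reliability is a nonincreasing function of its age. Renewing the channel takes $d$ slots. What is lost if this wear law is unknown? We measure performance by the moment index, the supremum of the orders at which the error moments stay bounded. Packets are acknowledged, their finite size exceeds the entropy of the plant, and signalling by timing is excluded. We construct one scheme that, under every wear law, attains at least half of the index achievable when the law is known. It renews the channel at the weighted median of a set of candidate ages. Given a nominal law and $\gamma\in[1/2,1)$, a variant attains the fraction $\gamma$ under that law and $1-\gamma$ under all others. Both guarantees are optimal in the worst case over wear laws, for every such plant, packet size and downtime. For unquantized packets, the optimal universal fraction is $(d+1)/(2d+1)$.

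## I. Introduction

### A. Motivation and Contributions

Luo, Stamatakis, Simeone and Pappas [1] introduced remote estimation over a channel that degrades with time and use, and that can be renewed at the price of downtime. Their policies are computed from the *wear law*, which maps the Age of Channel (AoC) to the delivery probability.

In practice this law may be unknown. A sensor learns how an old channel behaves only by postponing renewal, and it learns how a fresh channel behaves only by paying for downtime. Meanwhile the plant diverges. One might expect learning to have only a transient cost. However, error moments are governed by rare runs of bad luck, and in such runs the acknowledgments also misrepresent the channel.

We determine how many moments are lost as a result. Our contributions are as follows, for unstable plants and schedules based on what the receiver has seen.

1. For finite packets larger than the plant entropy, one scheme keeps half of the optimal moment index under every nonincreasing wear law (Theorem 1). In particular, it is mean-square stable whenever knowledge of the law would allow a bounded moment of some order above four.
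2. In the same setting, trusting a nominal law yields the fractions $\gamma$ and $1-\gamma$. A pair of two-level laws shows that neither guarantee can be improved (Theorem 2). On this pair, a scheme that is optimal for one law has no bounded moment of positive order under the other.
3. With finite packets, no positive fraction can be guaranteed if the schedule ignores feedback, or if the law may be nonmonotone (Proposition 1).
4. For the unquantized packets of [1], the optimal fraction is $(d+1)/(2d+1)$, and a periodic schedule attains it (Theorem 3).

### B. Related Work

The closest work is [1], together with its predecessor on information freshness [2]. Both take the wear law as given. Moment stability over known finite-rate channels is the subject of data-rate theorems [3], [4] and anytime capacity [5]. Our Lemma 1 and Proposition 3 are tools of this kind. They adapt the volume arguments of [3], [4] and the zooming quantizers of [6].

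For unknown *i.i.d.* channels, [7] studies the verification of stability from samples, and [8] studies bandit algorithms for channel selection. Restart and replacement times are learned under regret criteria in [9], [10]. Universal restart schedules for the mean completion time go back to [11], whose geometrically spaced time scales we borrow in Proposition 1(ii). That learning can produce heavy tails is known for bandit regret [12]. To our knowledge, no earlier work determines which error moments can be kept bounded under an unknown wear law.

Competing for a fraction of an exponent is the competitive minimax criterion of [13]; see also [14]. The balancing behind Theorem 3 is that of ski rental [15], and the nominal-law question follows the consistency–robustness viewpoint of [16]. Our algorithm uses exponential weights [17], and acting at a weighted median recalls Horstein's scheme [18]. The new ingredient is a rule that charges each renewal cycle to the candidate ages. It controls exponential moments without estimating the wear law.

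## II. System Model and Problem Formulation

### A. System Setup

We write $\log$ for the base-two logarithm.

*1) Process:* The state obeys $\mathbf x[k+1]=\mathbf A\mathbf x[k]+\mathbf w[k]$ in $\mathbb R^l$, with *i.i.d.* noise $\mathbf w[k]\sim\mathcal N(0,\mathbf Q)$. Throughout, $\rho:=\rho(\mathbf A)>1$. The *entropy* of the plant is $H=\sum_\lambda\log\max\{1,|\lambda|\}$, where the sum runs over the eigenvalues with multiplicity.

*2) Sensor:* The sensor observes $\mathbf y[k]=\mathbf C\mathbf x[k]+\mathbf v[k]$, with independent *i.i.d.* noise $\mathbf v[k]\sim\mathcal N(0,\mathbf R)$ and $\mathbf R\succ0$. As in [1], $(\mathbf A,\mathbf C)$ is observable, $(\mathbf A,\sqrt{\mathbf Q})$ is controllable, and the local Kalman filter is in steady state. Thus $\mathbf x[0]$ is a nondegenerate Gaussian vector independent of the noises, and the filter error $\mathbf x[k]-\hat{\mathbf x}[k]$ has a fixed Gaussian law. Moreover,

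$$\hat{\mathbf x}[k+1]=\mathbf A\hat{\mathbf x}[k]+\boldsymbol\xi[k],$$

where the $\boldsymbol\xi[k]$ are *i.i.d.* Gaussian and $\boldsymbol\xi[k]$ is independent of $\mathbf y[0],\dots,\mathbf y[k]$.

*3) Wearing channel:* The AoC $\tau$ starts at one. For integers $\tau_{\rm D},d\ge1$, there are three actions:

- *idle* takes one slot and adds one to the AoC;
- *transmit* takes one slot and adds $\tau_{\rm D}$ to the AoC;
- *renew* takes $d$ slots and resets the AoC to one.

A transmission at AoC $\tau$ is delivered with probability $\theta(\tau)$, independently of the source and of the past. The wear law belongs to

$$\Theta=\{\theta:\mathbb N^+\to[0,1)\ \text{nonincreasing}\}.$$

We write $\theta_i=\theta(1+(i-1)\tau_{\rm D})$ for the reliability of the $i$th consecutive transmission after a renewal. A packet carries $B$ bits. The case $B=\infty$, in which it carries a real vector, is the model of [1], where $d$ is called $\delta_{\rm R}$.

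*4) Receiver:* The *transcript* at time $k$ lists, for each slot before $k$, the delivered payload or a blank. Acknowledgments are instantaneous and error-free, so both ends know the transcript.

### B. Problem Formulation

A *scheme* $\pi$ chooses each action and each remote estimate $\hat{\mathbf x}^{\rm e}[k]$ from the current transcript and a shared independent random seed. Payloads may also depend on the measurements so far. As in [1], actions do not depend on undelivered measurements, so silence carries no information.

**Definition 1 (Moment index).** The moment index of $\pi$ under $\theta$, and its optimal value, are

$$\beta(\pi,\theta)=\sup\Big\{p\ge0:\ \sup_k\mathbb E_\theta\|\mathbf x[k]-\hat{\mathbf x}^{\rm e}[k]\|^p<\infty\Big\},\qquad \beta^*(\theta)=\sup_\pi\beta(\pi,\theta).$$

Mean-square stability holds if $\beta>2$ and fails if $\beta<2$. The energy costs of [1] are bounded, so they do not affect stability and we omit them. The benchmark $\beta^*(\theta)$ allows the scheme to be designed for $\theta$. It is finite by Lemma 2(i) in Appendix A.

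We seek the largest fraction of $\beta^*(\theta)$ that a single scheme can guarantee for all $\theta\in\Theta$.

## III. Main Results

### A. The Price of an Unknown Wear Law

**Theorem 1.** *Let $H<B<\infty$.*

*i. There is a scheme $\pi$, depending only on the source and sensor model, $B$ and $d$, such that*

$$\beta(\pi,\theta)\ge\tfrac12\beta^*(\theta)\quad\text{for all }\theta\in\Theta.$$

*ii. For every $\theta^\circ\in\Theta$ and $\gamma\in[1/2,1)$, there is a scheme $\pi$ such that*

$$\beta(\pi,\theta^\circ)\ge\gamma\,\beta^*(\theta^\circ),\qquad \beta(\pi,\theta)\ge(1-\gamma)\,\beta^*(\theta)\quad\text{for all }\theta\in\Theta.$$

*Proof:* See Appendix D. ∎

The matching converse uses two laws. Let $D$ be the number of eigenvalues with $|\lambda|>1$, and put $c_*=H/B\in(0,1)$. Choose an integer $n_*$ with $\mu_1:=n_*/(n_*+d)>c_*$, and put $\mu_2=1$. For $P>0$, $s=PB/D$ and $i=1,2$, define

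$$\vartheta_i=\frac{1-2^{-sc_*/\mu_i}}{1-2^{-s}},\qquad \tilde\vartheta_i=\frac{\vartheta_i2^{-s}}{1-\vartheta_i+\vartheta_i2^{-s}}.\tag{1}$$

Call the channel *fresh* if $\tau\le1+(n_*-1)\tau_{\rm D}$, and *worn* otherwise. The two laws take the following values.

| Law | Fresh | Worn |
|---|---|---|
| $\theta^{\rm a}$ | $\vartheta_1$ | $\tilde\vartheta_2$ |
| $\theta^{\rm b}$ | $\tilde\vartheta_1$ | $\vartheta_2$ |

**Theorem 2.** *Let $H<B<\infty$. For all sufficiently small $P>0$, the laws $\theta^{\rm a},\theta^{\rm b}$ belong to $\Theta$, they have $\beta^*(\theta^{\rm a})=\beta^*(\theta^{\rm b})=P$, and every scheme satisfies*

$$\beta(\pi,\theta^{\rm a})+\beta(\pi,\theta^{\rm b})\le P.\tag{2}$$

*For a scalar plant, the same holds for every $P>0$ with $\tilde\vartheta_1\ge\vartheta_2$.*

*Proof:* See Appendix E. ∎

Hence $1/2$ is the optimal universal fraction. Taking either law as nominal, Theorem 1 attains every point $(\gamma P,(1-\gamma)P)$ with $0<\gamma<1$ on the boundary of (2).

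Under $\theta^{\rm a}$ the sensor should renew, and under $\theta^{\rm b}$ it need not. An unlucky run under either law looks like the same channel $(\tilde\vartheta_1,\tilde\vartheta_2)$, so the sensor cannot tell which remedy to apply.

*Remark:* A fixed number of test transmissions before deployment does not circumvent (2). Any test record has positive probability under both laws, and conditioning on it leaves a scheme to which (2) applies.

Theorem 1 needs both feedback and monotone wear.

**Proposition 1.** *Let $H<B<\infty$.*

*i. There are two laws in $\Theta$ with $\beta^*>0$ such that every scheme whose actions depend only on the seed has index zero under one of them.*

*ii. For every $\epsilon>0$, there is a finite set of unimodal laws $\mathbb N^+\to[0,1)$ with $\beta^*>0$ such that every scheme has $\beta(\pi,\theta)<\epsilon\beta^*(\theta)$ for one of them.*

*Proof:* See Appendix F. ∎

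### B. Unquantized Packets

When $B=\infty$, one delivery removes all accumulated error. Only runs without any delivery matter, and these give the sensor nothing to adapt to. Define

$$\chi_n(\theta)=\frac1{n+d}\sum_{i=1}^n\log\frac1{1-\theta_i}.$$

**Theorem 3.** *Let $B=\infty$. Then $\beta^*(\theta)=\sup_n\chi_n(\theta)/\log\rho$ for all $\theta\in\Theta$. Sending $\hat{\mathbf x}[k]$ and renewing after every $d+1$ consecutive transmissions gives*

$$\beta(\pi,\theta)\ge\frac{d+1}{2d+1}\,\beta^*(\theta)\quad\text{for all }\theta\in\Theta.$$

*No scheme guarantees a larger fraction.*

*Proof:* See Appendix G. ∎

The optimal fraction is therefore discontinuous at $B=\infty$.

### C. The Median Renewal Algorithm

We now describe the scheme behind Theorem 1, assuming $H<B<\infty$.

Let $a_j$, $j\in\mathcal J$, be the distinct values of $\log\max\{1,|\lambda|\}$. Let $E_j$ be the corresponding real spectral subspaces of $\mathbf A$, with dimensions $m_j$. For a probability vector $q$ on $\mathcal J$, put

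$$a(q)=\sum_jq_ja_j,\qquad b(q)=B\max_j\frac{q_j}{m_j}.$$

If the logarithmic errors in the subspaces are averaged with weights $q$, each slot adds about $a(q)$ to the average and each delivery can remove $b(q)$. Note that $B/l\le b(q)\le B$ and $a(q)\le c_*b(q)$.

Let $\varphi(\vartheta,s)=\log(1-\vartheta+\vartheta2^{-s})$ for $s\ge0$. This function is nonincreasing in $\vartheta$, convex in $s$, and zero at $s=0$. For a target delivery rate $c$, put

$$F_n(\theta,s,c)=sc(n+d)+\sum_{i=1}^n\varphi(\theta_i,s).$$

**Definition 2 (Certificate).** An integer $n\ge1$ is a *certificate* for $(\theta,s,c)$ if $F_n(\theta,s,c)\le0$ and $sc+\varphi(\theta_n,s)\le0$.

If $s,c>0$, then $F_0>0$, so the least $n$ with $F_n\le0$ is a certificate whenever it exists. By convexity, a certificate remains valid when $s$ decreases.

**Lemma 1.** *Let $\theta\in\Theta$ and $0<p<\beta^*(\theta)$. There are $\epsilon>0$ and $n_0$ such that $(\theta,pb(q),c)$ has a certificate $n\le n_0$ for all $q$ and all $0<c\le a(q)/b(q)+\epsilon$.*

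*Proof:* See Appendix A. ∎

The sensor does not know which $n$ is a certificate. The *median renewal* rule hedges over the candidates for a block of $L$ slots. Put $K=\lceil L^{1/3}\rceil$ and $\eta=L^{-2/3}$. The inputs are a target $c\in(0,1]$, a number $\gamma\in[1/2,1)$, and a favored candidate $n^\circ\le K$. Set $f_{n^\circ}=\gamma$, and $f_n=1-\gamma$ for $n\ne n^\circ$.

(1) *Initialization:* Let $w$ be uniform on $\{1,\dots,K\}$.

(2) *Cycle:* If fewer than $K+d$ slots remain, idle until the block ends. Otherwise, let $G(i)=\sum_{n\le i}w(n)$ and $\nu=\min\{i:G(i)\ge1/2\}$. Renew, and then transmit $\nu$ times. Number these slots $i=1-d,\dots,\nu$, and let $Y_i$ indicate a delivery in slot $i$.

(3) *Charging:* Write $w=w^-+w^+$, where the two parts are nonnegative, have mass $1/2$, and are supported on $\{n\le\nu\}$ and $\{n\ge\nu\}$, respectively. With $\bar f=\sum_nw(n)f_n$, set

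$$g_i(n)=\begin{cases}\dfrac{2\bar f}{w(n)}\Big(w^-(n)\mathbf 1\{i\le n\}+w^+(n)\,2G(i-1)\Big),&w(n^\circ)\le\frac12,\\[3mm]\dfrac{\bar f}{w(n^\circ)}\,\mathbf 1\{n=n^\circ\},&w(n^\circ)>\frac12.\end{cases}\tag{3}$$

(4) *Update:* Multiply $w(n)$ by $e^{\eta r(n)}$, where

$$r(n)=\sum_i\big(f_n-g_i(n)\big)(c-Y_i).$$

Normalize $w$ and return to Step (2).

A candidate below the median is charged for the downtime and for its own $n$ transmissions. A candidate above the median is charged only for transmissions, all of which it would have made itself. Both charges are safe for a certificate. At the median, every slot can be charged in this way to exactly half of the total weight, which explains the constant in Theorem 1.

Let $N$ be the number of deliveries in the block, and let

$$\Gamma_L=\frac{\ln K}{\eta}+\frac{\eta(K+d)L}2+K+d=O(L^{2/3}\log L).$$

**Proposition 2.** *Let $\theta\in\Theta$, and let $n\le K$ be a certificate for $(\theta,s,c)$. From any initial AoC, median renewal satisfies*

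$$\mathbb E_\theta\,2^{f_ns(cL-N)}\le2^{s\Gamma_L}.$$

*Proof:* See Appendix B. ∎

It remains to turn deliveries into estimates. A *block rule* specifies, for each pair $(L,q)$, how to choose the actions in $L$ slots from the acknowledgments in those slots. No renewal may run past the end of the block.

**Proposition 3.** *For every block rule there is a scheme $\pi$ with the following property. Let $\theta:\mathbb N^+\to[0,1)$ be any law, and let $p>0$. If*

$$\mathbb E_\theta\,2^{p(a(q)L-b(q)N)}\le2^{-\sqrt L}\tag{4}$$

*for all sufficiently large $L$, uniformly in $q$ and the initial AoC, then $\beta(\pi,\theta)\ge p$.*

*Proof:* See Appendix C. ∎

## IV. Numerical Example

Take the scalar plant $\mathbf A=1.25$ with $B=1$, $d=2$ and $n_*=1$. For $P=4$, formula (1) gives the (fresh, worn) reliabilities

$$\theta^{\rm a}\approx(0.9934,\ 0.0961),\qquad\theta^{\rm b}\approx(0.9035,\ 0.6298).$$

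Here $\tilde\vartheta_1>\vartheta_2$, so Theorem 2 applies. If the law is known, every moment of order below four can be kept bounded. If it is not, the best index that can be guaranteed under both laws is two, and median renewal attains it. For $P$ slightly below four, each law alone is mean-square stabilizable with a wide margin, but no scheme is mean-square stable under both.

Next take the example of [1], with $B=\infty$, $\rho=1.1$, $d=30$, $\tau_{\rm D}=15$ and $\theta(\tau)=0.99e^{-0.05\tau}$. Then $\chi_n$ is largest at $n=3$, and $\beta^*\approx1.166$. Renewing after every 31 transmissions gives an index of about $0.664$. This is $57\%$ of the optimum, compared with the guaranteed $31/61\approx51\%$.

Since $\beta^*<2$, this system is not mean-square stabilizable when the ages are not truncated, although $\rho^2(1-\theta_{\max})<1$. The sufficient condition in [1, Lemma 3] therefore needs to be strengthened to account for downtime. By Theorem 3, $\sup_n\chi_n>2\log\rho$ suffices.

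## V. Conclusions

With finite packets above the plant entropy, an unknown nonincreasing wear law costs half of the moment index in the worst case. The worst-case tradeoff between a nominal law and all other laws is linear, and renewal at a weighted median attains it. These results concern which moments are bounded. The bounds themselves depend on the wear law, and we have not optimized them.

## Appendix A: Lower Bounds and Proof of Lemma 1

In the appendices, $C$ denotes finite positive constants that may change from line to line. They do not depend on time, block length or the state of the scheme.

For nonempty $S\subseteq\mathcal J$, let $m_S=\sum_{j\in S}m_j$ and $h_S=\sum_{j\in S}m_ja_j$. Given $q$, let $\omega_S$ be $m_S$ times the length of the set of $t>0$ for which $\{j:q_j/m_j>t\}=S$. Integrating over $t$ gives

$$\sum_S\omega_S=1,\qquad\big(a(q),b(q)\big)=\sum_S\omega_S\,\frac{(h_S,B)}{m_S}.\tag{5}$$

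The choice $q_j=m_j/D$ on $\{j:a_j>0\}$ gives $(a(q),b(q))=(H,B)/D$.

Fix a scheme and its seed, and let $B<\infty$. A transcript $o$ of length $T$ determines all actions and ages along it. Let $\mathcal B_o$ be the source event that, at each delivery in $o$, the sensor would send the recorded payload given the preceding part of $o$. Put $\Pi(o)=\Pr(\mathcal B_o)$, which does not depend on $\theta$. Then

$$\Pr{}_\theta(o)=\Pi(o)\Lambda_\theta(o),$$

where $\Lambda_\theta(o)$ is the product of the delivery and loss probabilities along $o$. Given $o$, the source has its law conditioned on $\mathcal B_o$. We write $\Pi_T$ for the value of $\Pi$ at the realized transcript.

The all-blank transcript has $\Pi=1$, and this also makes sense for $B=\infty$. The next two lemmas do not require monotone laws.

**Lemma 2.** *Let $p=0$ or $0<p<\beta(\pi,\theta)$.*

*i. For $B\le\infty$, the quantity $\rho^{pT}\Pr_\theta(\text{no delivery before }T)$ is bounded in $T$.*

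*ii. For $B<\infty$ and every $q$, the quantity $2^{pa(q)T}\,\mathbb E_\theta\Pi_T^{pb(q)/B}$ is bounded in $T$.*

*Proof:* Let $p>0$, and suppose first that $a_j>0$ for all $j\in S$. Project $\mathbf x[T]$ onto $\bigoplus_{j\in S}E_j$ along the other subspaces. The projection is the sum of a term due to $\mathbf x[0]$ and an independent term. The determinant of $\mathbf A$ on this subspace has modulus $2^{h_S}$, so the density of the projection is at most $C2^{-Th_S}$.

Every ball of radius $C^{-1}(2^{Th_S}\Pi(o))^{1/m_S}$ therefore has probability at most $\Pi(o)/2$. Given $o$, the estimate is fixed, so the projected error exceeds this radius with probability at least $1/2$. Hence

$$\mathbb E_\theta\big(2^{Th_S}\Pi_T\big)^{p/m_S}\le C.\tag{6}$$

Applying this argument only to the all-blank transcript and the subspace with $a_j=\log\rho$ proves (i).

If $S$ also contains the index with $a_j=0$, then $h_S$ is unchanged and $m_S$ is larger, so (6) still holds by Jensen's inequality. If $h_S=0$, then (6) is trivial. Hölder's inequality with the weights in (5) now gives (ii). ∎

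For two laws $\theta,\theta'$, define

$$\psi(\tau,s)=\log\Big(\sqrt{(1-\theta(\tau))(1-\theta'(\tau))}+2^{-s}\sqrt{\theta(\tau)\theta'(\tau)}\Big).$$

If $\theta'=\theta$, then $\psi(\tau,s)=\varphi(\theta(\tau),s)$. Let $\Psi(o)$ be the sum of $\psi(\tau,s)$ over the transmissions along $o$.

**Lemma 3.** *Let $B<\infty$, $s_1,s_2\ge0$ and $s=(s_1+s_2)/2$. If $\Psi(o)\ge-V$ for all transcripts of length $T$, then*

$$\mathbb E_\theta\Pi_T^{s_1/B}\cdot\mathbb E_{\theta'}\Pi_T^{s_2/B}\ge2^{-2V}.$$

*One may take $V=\alpha(T+d)$, with $\alpha\ge0$, if there are numbers $\psi_i$ such that $\psi(\tau,s)\ge\psi_i$ for all $\tau\ge1+(i-1)\tau_{\rm D}$ and*

$$\alpha(n+d)+\sum_{i=1}^n\psi_i\ge0\quad\text{for all }n\ge1.\tag{7}$$

*Proof:* Fix the seed and consider

$$\Sigma_T=\sum_o\sqrt{\Lambda_\theta(o)\Lambda_{\theta'}(o)}\;\Pi(o)^{1+s/B}\,2^{-\Psi(o)}.$$

A slot without a transmission leaves the term of $o$ unchanged. In a slot with a transmission, a loss leaves $\Pi(o)$ unchanged. A delivery splits $\Pi(o)$ into $2^B$ parts, whose $(1+s/B)$th powers sum to at least $2^{-s}\Pi(o)^{1+s/B}$ by convexity.

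By the definition of $\psi$, it follows that $\Sigma_T\ge\Sigma_0=1$. Therefore

$$\sum_o\sqrt{\Pr{}_\theta(o)\Pr{}_{\theta'}(o)}\;\Pi(o)^{s/B}\ge2^{-V}.$$

Averaging over the seed and applying the Cauchy–Schwarz inequality proves the first claim.

For the second claim, split the transmissions into nonempty runs at the renewals. The $i$th transmission of a run has AoC at least $1+(i-1)\tau_{\rm D}$. A run of $n$ transmissions thus contributes at least $-\alpha(n+d)$ to $\Psi$. Every run but the first is preceded by a completed renewal, so the numbers $n+d$ sum to at most $T+d$. ∎

*Proof of Lemma 1:* We claim that for every $q$ there is an $n$ with $F_n(\theta,pb(q),a(q)/b(q))<0$.

Suppose that the claim fails at $q$. If $a(q)=0$, this forces $\theta\equiv0$, and then the claim fails at every $q$. So we may assume $a(q)>0$.

Put $s=pb(q)$, and choose $t>1$ with $tp<\beta^*(\theta)$. By strict convexity, $\varphi(\vartheta,ts)/\varphi(\vartheta,s)<t$ for $0<\vartheta<1$. As $\vartheta\to0$, this ratio tends to $(1-2^{-ts})/(1-2^{-s})<t$. Since $\theta(1)<1$, there is $t'\in(0,t)$ such that

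$$\varphi(\vartheta,ts)\ge t'\varphi(\vartheta,s)\quad\text{for all }\vartheta\in[0,\theta(1)].$$

Apply Lemma 3 with $\theta'=\theta$, $s_1=s_2=ts$, $\psi_i=t'\varphi(\theta_i,s)$ and $\alpha=t'pa(q)$. For every scheme,

$$\mathbb E_\theta\Pi_T^{ts/B}\ge2^{-t'pa(q)(T+d)}.$$

This contradicts Lemma 2(ii) at order $tp$ for a scheme of index above $tp$, and the claim follows.

The open sets $\{q:F_n(\theta,pb(q),a(q)/b(q)+1/i)<0\}$, for $n,i\ge1$, therefore cover the simplex. A finite subcover provides $n_0$ and $\epsilon$. Since $F_n$ increases with $c$, the observation after Definition 2 completes the proof. ∎

## Appendix B: Proof of Proposition 2

We first check that, in every slot of a cycle,

$$0\le g_i(n)\le1\ \text{ for all }n,\qquad\sum_nw(n)g_i(n)=\bar f.\tag{8}$$

We have $\bar f=\gamma w(n^\circ)+(1-\gamma)(1-w(n^\circ))$. If $w(n^\circ)>1/2$, then $\bar f\le w(n^\circ)$ and (8) is immediate. In this case also $\nu=n^\circ$.

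Otherwise $\bar f\le1/2$. For $i\le\nu$ we have $2G(i-1)<1$, which gives the bounds in (8). The identity follows from

$$\sum_nw^-(n)\mathbf 1\{i\le n\}=\tfrac12-G(i-1),\qquad\sum_nw^+(n)\,2G(i-1)=G(i-1).$$

*A pathwise bound.* By (8), $\sum_nw(n)r(n)=0$ and $|r(n)|\le\nu+d$. Hoeffding's lemma bounds the normalizing factor in Step (4) by $\exp(\eta^2(\nu+d)^2/2)$. Each weight starts at $1/K$ and never exceeds one. The cycle lengths are at most $K+d$ and sum to at most $L$. Hence

$$\sum_{\rm cycles}r(n)\le\frac{\ln K}\eta+\frac{\eta(K+d)L}2.$$

Let $Z(n)=\sum_{\rm cycles}\sum_ig_i(n)(c-Y_i)$. Fewer than $K+d$ slots are idle, so

$$f_n(cL-N)\le Z(n)+\Gamma_L.\tag{9}$$

*The charges of a certificate.* Let $n$ be a certificate. Put $\ell_i=sc$ for $i\le0$, and $\ell_i=sc+\varphi(\theta_i,s)$ for $i\ge1$. Given the past at the start of a cycle, the charges are fixed and the $Y_i$ are independent. Since $g_i(n)\in[0,1]$, Jensen's inequality gives

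$$\log\mathbb E_\theta\Big[2^{s\sum_ig_i(n)(c-Y_i)}\,\Big|\,\text{past}\Big]\le\sum_ig_i(n)\ell_i.\tag{10}$$

By (3), the vector $(g_i(n))_i$ is a nonnegative combination of two patterns.

- The pattern $\mathbf 1\{i\le n\}$ occurs only if $n\le\nu$. This includes the second case of (3). It contributes $\sum_{i\le n}\ell_i=F_n\le0$.
- The pattern $G(i-1)$ occurs only if $n\ge\nu$. It is supported on $1\le i\le\nu\le n$, where $\ell_i\le\ell_n\le0$ because $\theta$ is nonincreasing.

Thus the right-hand side of (10) is nonpositive. Iterating over the cycles, whose number is at most $L$, gives $\mathbb E_\theta2^{sZ(n)}\le1$. Together with (9), this proves the proposition. ∎

## Appendix C: Proof of Proposition 3

Fix a basis of each $E_j$, and let $|\cdot|$ be the maximum norm in these coordinates. By the Jordan form, there is $\kappa\ge1$ such that, with $\kappa_L=\kappa\log(2L)$,

$$\big\|\mathbf A^i|_{E_j}\big\|\le\frac{2^{a_jL+\kappa_L}}{8L^2}\quad\text{for all }j,\ L\ge1,\ 0\le i\le L.\tag{11}$$

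*The scheme.* Both ends keep a scale vector $z\in[1,\infty)^{\mathcal J}$. Initially $z_j=1$ and $\hat{\mathbf x}^{\rm e}[0]=0$. At the start of each block they compute

$$M=\max_jz_j,\qquad\sigma=\sqrt M,\qquad L=\lceil M^{1/4}\rceil,\qquad q_j\propto e^{z_j/\sigma},$$

and an index $j^*$ maximizing $q_j/m_j$. The actions follow the block rule for $(L,q)$.

Let $\mathbf e=\hat{\mathbf x}-\hat{\mathbf x}^{\rm e}$ at the start of the block, with components $\mathbf e_j\in E_j$. The sensor finds the least integer $v\ge0$ with $|\mathbf e_j|\le2^{z_j+v}$ for all $j$. It forms a bit string consisting of $v$ ones, a zero, and the interleaved binary digits of the coordinates of $\mathbf e_{j^*}$ within $[-2^{z_{j^*}+v},2^{z_{j^*}+v}]$. Each packet carries the first $B$ unacknowledged bits.

After $N$ deliveries, the receiver knows

$$v_1=\min\{v,BN\},\qquad t=\big\lfloor(BN-v-1)_+/m_{j^*}\big\rfloor.$$

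Put $t_j=t\,\mathbf 1\{j=j^*\}$. Let $\hat{\mathbf e}\in E_{j^*}$ be the center of the cube specified by $t$ digits per coordinate, with $\hat{\mathbf e}=0$ if $t=0$. Then $|\mathbf e_j-\hat{\mathbf e}_j|\le2^{z_j+v-t_j}$ for all $j$.

The receiver multiplies its estimate by $\mathbf A$ in every slot, and adds $\mathbf A^L\hat{\mathbf e}$ at the end of the block. Both ends then set

$$z_j'=(z_j+v_1-t_j)_++a_jL+\kappa_L,$$

where primes refer to the next block. The scales are functions of the transcript, so the scheme is admissible.

*The overflow $v$.* Let $\xi^*$ be the largest $|\boldsymbol\xi[k]|$ in the block. By (11),

$$|\mathbf e_j'|\le2^{z_j'}\,\frac{2^{v-v_1}+L\xi^*}{8L^2}\le2^{z_j'}\,\frac{\max\{2^{v-v_1},\xi^*\}}{4L}.$$

It follows that

$$2^{v'}\le\max\Big\{1,\ \frac{2^{v-v_1}}{2L},\ \frac{\xi^*}{2L}\Big\}.\tag{12}$$

Iterate (12), using $\prod_i2L_i\ge\sum_iL_i$. If a block starts at time $k$, its overflow satisfies

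$$2^v\le\Xi_k:=\max\Big\{2^{v[0]},\ \max_{i<k}\frac{|\boldsymbol\xi[i]|}{k-i}\Big\},$$

where $v[0]$ is the initial overflow. For $r\ge2$,

$$\mathbb E\,\Xi_k^r\le\mathbb E\,2^{rv[0]}+\mathbb E|\boldsymbol\xi[0]|^r\sum_{i\ge1}i^{-r}<\infty.$$

Thus every moment of $\Xi_k$ is bounded in $k$.

*Drift.* Define

$$U(z)=\sigma\ln\sum_je^{z_j/\sigma}\ge M,\qquad W=U(z)+2v.$$

For fixed $\sigma$, the expression defining $U$ has gradient $q$, and its second derivative in a direction $y$ is at most $\|y\|_\infty^2/\sigma$. Its derivative in $\sigma$ lies in $[0,\ln l]$. Moreover, $\|z'-z\|_\infty\le CL$, $L^2\le4\sigma$, and $|\sigma'-\sigma|\le CL/\sigma\le C$. Therefore

$$U(z')\le U(z)+q\cdot(z'-z)+C.$$

The choice of $j^*$ gives $z_{j^*}\ge M-\sigma\ln l$. Since $t\le BL$, the quantity $z_{j^*}-t$ is bounded below by a constant. The positive part in the definition of $z'$ thus adds at most $C$.

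Also $t\ge(BN-v_1-1)/m_{j^*}-1$, so $q_{j^*}t\ge b(q)N-v_1-2$. We obtain

$$U(z')\le U(z)+a(q)L-b(q)N+2v_1+\kappa_L+C.$$

By (12), $v'\le v-v_1+\log\max\{1,\xi^*\}$. Hence

$$W'\le W+a(q)L-b(q)N+\kappa_L+2\log\max\{1,\xi^*\}+C.$$

Given the past at the start of the block, $N$ and $\xi^*$ are independent, and $\mathbb E\max\{1,\xi^*\}^{2p}\le CL$. By (4), for large $L$,

$$\mathbb E_\theta\big[2^{pW'}\mid\text{past}\big]\le\epsilon_L2^{pW},\qquad\epsilon_L=CL^{p\kappa+1}2^{-\sqrt L}.$$

Choose $L_0$ so that this holds for $L\ge L_0$ and $\sum_{L\ge L_0}\epsilon_L\le1/2$.

*From blocks to slots.* Let

$$\alpha_k=\mathbb E_\theta\big[2^{pW}\mathbf 1\{\text{a block starts at }k\}\big],$$

where $W$ belongs to that block. Then $\alpha_0<\infty$. For $k\ge1$, split according to the length $L$ of the preceding block. If $L<L_0$, then $z'$ is bounded and $2^{pW'}\le C\Xi_k^{2p}$. Thus

$$\alpha_k\le C+\sum_{L_0\le L\le k}\epsilon_L\alpha_{k-L}\le C+\tfrac12\max_{i<k}\alpha_i,$$

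so $\sup_k\alpha_k<\infty$.

Finally, let $0<p'<p$, and suppose that slot $T$ lies in a block starting at $k$. Then $M\ge(T-k)^4$, and (11) gives

$$|\hat{\mathbf x}[T]-\hat{\mathbf x}^{\rm e}[T]|\le2^{CL+W}\max\{1,\xi^*\}.$$

Given the past at $k$, the $p'$th moment of the right-hand side is at most

$$2^{CL+p'W}\le C\,2^{pW}\,2^{-(p-p')M/2},$$

because $W\ge M$ and $L\le2M^{1/4}$. Summing over $k$,

$$\mathbb E_\theta|\hat{\mathbf x}[T]-\hat{\mathbf x}^{\rm e}[T]|^{p'}\le C\sum_{k\le T}\alpha_k\,2^{-(p-p')(T-k)^4/2}\le C.$$

The filter error has all moments bounded, so $\beta(\pi,\theta)\ge p$. ∎

## Appendix D: Proof of Theorem 1

We first prove (ii). For each $(L,q)$, run median renewal with

$$c=\min\{1,\ a(q)/b(q)+L^{-1/4}\}.$$

For each $n\le K$, the set of $s\ge0$ for which $n$ is a certificate for $(\theta^\circ,s,c)$ is a closed interval containing zero. Choose $n^\circ$ with the largest such interval. This defines a block rule. Let $\pi$ be the scheme given by Proposition 3.

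Let $\theta\in\Theta$ and $0<p<\beta^*(\theta)$, and put $s=pb(q)\ge pB/l$. Since $a(q)/b(q)\le c_*<1$, we have $c=a(q)/b(q)+L^{-1/4}$ for large $L$. By Lemma 1, $(\theta,s,c)$ then has a certificate $n\le K$. Both statements hold uniformly in $q$.

Put $f=1-\gamma\le f_n$. Proposition 2 and Jensen's inequality give $\mathbb E_\theta2^{fs(cL-N)}\le2^{s\Gamma_L}$. Hence

$$\mathbb E_\theta\,2^{fp(a(q)L-b(q)N)}\le2^{-s(fL^{3/4}-\Gamma_L)}\le2^{-\sqrt L}$$

for large $L$, uniformly in $q$. Proposition 3 yields $\beta(\pi,\theta)\ge(1-\gamma)p$.

If $\theta=\theta^\circ$, then $n^\circ$ is itself a certificate by construction, and the same argument applies with $f=\gamma$. Letting $p\uparrow\beta^*(\theta)$ proves (ii).

For (i), take $\gamma=1/2$ and $n^\circ=1$. The argument for general $\theta$ is unchanged, and the scheme uses neither a nominal law nor $\tau_{\rm D}$. ∎

## Appendix E: Proof of Theorem 2

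By (1), $0<\tilde\vartheta_2<\vartheta_2<\vartheta_1<1$, so $\theta^{\rm a}\in\Theta$. As $P\to0$, both $\vartheta_i$ and $\tilde\vartheta_i$ tend to $c_*/\mu_i$. Thus $\tilde\vartheta_1\ge\vartheta_2$ for small $P$, which is the condition for $\theta^{\rm b}\in\Theta$. Also,

$$\varphi(\vartheta_i,s)=-sc_*/\mu_i.\tag{13}$$

*Each law alone allows index $P$.* Define the convex functions

$$\Phi_i(a,b)=a+\mu_i\varphi(\vartheta_i,b).$$

They vanish at $(0,0)$ and, by (13), at $(sc_*,s)=P(H,B)/D$. Consider the points $P(h_S,B)/m_S$.

- If $h_S=H$, then $m_S\ge D$. The point lies between the two zeros, so $\Phi_i\le0$ there.
- If $h_S<H$, then $\Phi_i/P$ at this point tends to $(h_S-H)/m_S<0$ as $P\to0$. This case does not arise for a scalar plant.

For the stated values of $P$, convexity and (5) therefore give $\Phi_i(Pa(q),Pb(q))\le0$ for all $q$. Fix $0<p<P$. By strict convexity in $b$ and compactness, $\max_q\Phi_i(pa(q),pb(q))<0$.

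Under $\theta^{\rm a}$, use the block rule that repeats a renewal followed by $n_*$ transmissions as often as it fits, and then idles. It makes at least $\mu_1L-n_*$ transmissions of reliability $\vartheta_1$. Under $\theta^{\rm b}$, transmit in every slot, with reliability at least $\vartheta_2$.

In the respective cases $i=1,2$, the logarithm of the left-hand side of (4) is at most $L\,\Phi_i(pa(q),pb(q))+C$. Proposition 3 gives $\beta^*(\theta^{\rm a}),\beta^*(\theta^{\rm b})\ge P$.

*The sum bound.* Compute $\psi$ for the pair $(\theta^{\rm a},\theta^{\rm b})$. By (1),

$$\sqrt{(1-\vartheta_i)(1-\tilde\vartheta_i)}+2^{-s/2}\sqrt{\vartheta_i\tilde\vartheta_i}=\sqrt{1-\vartheta_i+\vartheta_i2^{-s}}.$$

By (13), $\psi(\tau,s/2)$ thus equals $-sc_*/(2\mu_1)$ on a fresh channel and $-sc_*/2$ on a worn one.

Suppose that a scheme violates (2). Choose $p_1,p_2\ge0$ with $p_1+p_2=tP$ and $t>1$, each either zero or below the corresponding index. Put $s_i=p_iB/D$, so that $s_1+s_2=ts$. By Lemma 2(ii),

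$$\mathbb E_{\theta^{\rm a}}\Pi_T^{s_1/B}\cdot\mathbb E_{\theta^{\rm b}}\Pi_T^{s_2/B}\le C\,2^{-tsc_*T}.\tag{14}$$

For $u,v>0$ with $u+v\le1$, and $0<x<1$, strict convexity gives $u+vx^t>(u+vx)^t$. Hence $\psi(\tau,ts/2)>t\psi(\tau,s/2)$. Only two values of $\psi$ occur, so there is $t'\in(0,t)$ with

$$\psi(\tau,ts/2)\ge t'\psi(\tau,s/2)\quad\text{for all }\tau.$$

Apply Lemma 3 with $\alpha=t'sc_*/2$, with $\psi_i=-\alpha/\mu_1$ for $i\le n_*$, and with $\psi_i=-\alpha$ for $i>n_*$. The left-hand side of (7) equals $\alpha d(1-n/n_*)_+\ge0$. The product in (14) is therefore at least $2^{-t'sc_*(T+d)}$, a contradiction for large $T$.

This proves (2), which also gives $\beta^*(\theta^{\rm a}),\beta^*(\theta^{\rm b})\le P$. ∎

## Appendix F: Proof of Proposition 1

*Part (i).* Take $P$ small. Let $\theta'$ equal $\vartheta_1$ on a fresh channel and zero on a worn one, and let $\theta''\equiv\vartheta_2$. The block rules of Appendix E show that both laws have $\beta^*\ge P$.

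Suppose that the actions depend only on the seed, and let $N_T$ count the deliveries before $T$. Apply Lemma 3 to a single law for each seed, using $\varphi(\vartheta,s)\ge-s\vartheta$. Jensen's inequality over the seed gives

$$\mathbb E_\theta\Pi_T^{s/B}\ge2^{-s\,\mathbb E_\theta N_T}\quad\text{for all }s>0.$$

By Lemma 2(ii), a positive index therefore requires $\mathbb E_\theta N_T\ge c_*T-C$.

Let $X$ count the fresh transmissions and $X'$ all transmissions before $T$. Each run contains at most $n_*$ fresh transmissions, so $X'+d(X/n_*-1)\le T$. The expected numbers of deliveries under the two laws are $\vartheta_1\mathbb EX$ and $\vartheta_2\mathbb EX'$. Positive indices under both would thus imply

$$\frac{c_*}{\vartheta_2}+\frac{d\,c_*}{n_*\vartheta_1}\le1.$$

As $P\to0$, the left-hand side tends to $1+d/(n_*+d)>1$, a contradiction.

*Part (ii).* Choose an integer $I$ with $\mu:=(I-1)/(I+d)>c_*$, and a number $y>l/(\mu-c_*)$. For $j=1,\dots,J$, let

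$$\theta^{(j)}(\tau)=(1-2^{-y})\,\mathbf 1\{I^j\tau_{\rm D}<\tau\le I^{j+1}\tau_{\rm D}\}.$$

A cycle of one renewal and $I^{j+1}$ transmissions spends a fraction at least $\mu$ of its slots transmitting in the $j$th window. For $p=y/B$ we have $pb(q)\le y$, so $\varphi(1-2^{-y},pb(q))\le1-pb(q)$. Consequently,

$$pa(q)+\mu\,\varphi(1-2^{-y},pb(q))\le1-(\mu-c_*)\,y/l<0.$$

Repeating this cycle and applying Proposition 3 gives $\beta^*(\theta^{(j)})\ge y/B$.

The windows are disjoint. For any scheme and seed, some window therefore receives at most $T/J$ transmissions along the all-blank transcript. Hence

$$\sum_j\Pr{}_{\theta^{(j)}}(\text{no delivery before }T)\ge2^{-yT/J}.$$

By Lemma 2(i), some $j$ has $\beta(\pi,\theta^{(j)})\le y/(J\log\rho)$. It suffices to take $J>B/(\epsilon\log\rho)$. ∎

## Appendix G: Proof of Theorem 3

Split the all-blank transcript into runs, as in Lemma 3. A run of $n$ transmissions is entirely lost with probability at least $2^{-(n+d)\chi_n}$. The probability of no delivery before $T$ is thus at least $2^{-(T+d)\sup_n\chi_n}$. Lemma 2(i) gives $\beta^*\le\sup_n\chi_n/\log\rho$.

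Conversely, send $\hat{\mathbf x}[k]$, renew after every $n$ consecutive transmissions, and let the receiver predict from the last delivery, or from zero if there is none. Any $t$ consecutive slots are free of deliveries with probability at most $C2^{-t\chi_n}$. Given that exactly $t$ slots have passed without a delivery, the error is Gaussian with covariance of norm at most $C(t+1)^{2l}\rho^{2t}$. Summing over $t$ shows that the index is at least $\chi_n/\log\rho$. This proves the formula for $\beta^*$.

The summands defining $\chi_n$ are nonnegative and nonincreasing. Hence

$$\chi_{d+1}\ge\frac{n+d}{2d+1}\,\min\Big\{1,\frac{d+1}n\Big\}\,\chi_n\ge\frac{d+1}{2d+1}\,\chi_n\quad\text{for all }n\ge1,$$

which proves the guarantee.

For optimality, fix $y>0$ and take

$$\theta'(\tau)=\big(1-2^{-(d+1)y}\big)\mathbf 1\{\tau=1\},\qquad\theta''\equiv1-2^{-y}.$$

Both laws have $\beta^*=y/\log\rho$. Fix a scheme and a seed. Along the all-blank transcript of length $T$, let $X$ count the transmissions at AoC one, and let $X'$ count all transmissions. Then $X'+d(X-1)\le T$, so

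$$\min\{(d+1)X,\ X'\}\le\frac{d(d+1)X+(d+1)X'}{2d+1}\le\frac{d+1}{2d+1}(T+d).$$

This transcript has probability $2^{-y(d+1)X}$ under $\theta'$ and $2^{-yX'}$ under $\theta''$. The two probabilities therefore sum to at least $2^{-y(T+d)(d+1)/(2d+1)}$, also after averaging over the seed. By Lemma 2(i), one of the two indices is at most $\frac{d+1}{2d+1}\cdot\frac y{\log\rho}$. ∎
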